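# The Exact Price of Anarchy of Variational Supply Function Equilibrium in Networked Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uniform-price electricity market of Xiao, Bandi and Wei, in which at least three suppliers bid scalar-parameterized supply functions to serve inelastic demand over a DC network. They bound the price of anarchy (PoA) of the variational equilibrium, and show that the bound can be approached on weakly-cyclic networks with suitably chosen parameters. We determine the worst-case PoA over convex costs exactly, for every network with a strictly feasible dispatch and with all physical parameters fixed. Its value is computable by linear programming. We also give an analytical bound, based on shortest paths, that is never larger than the earlier bound and is attained on every connected topology for suitable demands and capacities. For costs with nondecreasing elasticity, including all polynomials with nonnegative coefficients, we reduce the earlier bound on PoA − 1 by a factor of at least four, and this factor is optimal. Finally, we show that the restriction to variational equilibria is necessary: unless the flow limits are redundant, other generalized Nash equilibria can be arbitrarily inefficient.

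**Index Terms.** Electricity markets, supply function equilibrium, variational equilibrium, price of anarchy.

## I. Introduction

The operator of a power system must match generation to demand without overloading any line. It does not know the generation costs, so it dispatches the suppliers according to their bids. A supplier that can move the price has a reason to bid above its marginal cost, and the resulting dispatch may be more expensive than necessary. The *price of anarchy* (PoA) measures this effect by dividing the equilibrium cost by the least possible cost.

Xiao, Bandi and Wei [1] bound the PoA in terms of the capacities, demands, admittances and flow limits. These quantities are known to the operator, whereas the costs are private. It is therefore natural to ask for the best guarantee that the physical data allow. The tightness theorem of [1] leaves this open. It covers only weakly-cyclic networks, in which no line lies on two cycles, and it chooses the physical data together with the costs.

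We answer the question for the equilibrium analyzed in [1], which is the variational equilibrium. Let $N\ge3$ be the number of generators, $D$ the total demand, and $K=(N-2)D$. Assume that the set $\mathcal S$ of feasible supply profiles contains a strictly feasible one. Our results are as follows.

- **The exact worst case.** On every network, the supremum of the PoA over convex costs is
$$\max_{s\in\mathcal S}\frac{K+\max_n s_n}{K+\min_n s_n}.$$
- **A stronger analytical bound.** A shortest-path formula bounds this value and never exceeds the bound of [1]. For any topology, admittances and flow limits, it is exact for some demands and capacities. On radial networks, a recursion gives the exact value for all data.
- **A factor of four for polynomial costs.** If the costs have nondecreasing elasticity and all feasible supplies lie in $[L,U]\subseteq[0,D]$, then
$$\mathrm{PoA}\le 1+\frac{(\sqrt U-\sqrt L)^2}{4(K+\sqrt{LU})}.$$
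This reduces the loss guaranteed in [1] by a factor of at least four on every network. Ring networks show that the factor cannot be increased.

Section II discusses earlier work, and Section III sets up the market. Section IV states the results, Section V works out an example, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

Strategic generators are usually modeled as choosing either quantities [2] or supply functions [3]. Johari and Tsitsiklis [4] introduced the one-parameter supply functions used here and proved the tight bound $1+1/(N-2)$ in the absence of a network. Xu, Li and Low [5] incorporated generation capacities, and radial networks were treated in [6]. Lin and Bitar [7] bound the PoA on general networks through market shares and residual supply indices. Their game has nodal prices and is different from the one studied here.

The closest work is [1], whose Theorem 1 is the strongest analytical bound we know of for this model. Its proof establishes $\mathrm{PoA}\le1+\max_{s\in\mathcal S}\max_n s_n/K$ and then estimates the largest feasible supply using selected cycles. We improve both steps. Its tightness construction takes a limit in which the bound tends to the network-free value $1+1/(N-2)$. Our lower bound keeps every physical parameter fixed.

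Several of our tools are borrowed. The modified costs and the use of two-piece costs in lower bounds come from [4] and [1]. Variational equilibria go back to Rosen [8], and Kulkarni [9] showed in a different resource allocation game that other generalized equilibria can be arbitrarily worse. The principle that misallocation comes from differences between markups is familiar in economics; see, e.g., [10]. Path bounds on voltage angles are used in transmission planning [11], [12]. The proof of Theorem 4 follows the pattern of local smoothness arguments [13].

## III. System Model

The network is a connected graph $(\mathcal N,\mathcal E)$, and $\mathcal N(n)$ denotes the set of neighbors of bus $n$. Line $nm$ has admittance $B_{nm}>0$ and flow limit $f_{nm}>0$. Bus $n$ has inelastic demand $d_n\ge0$, and $D=\sum_n d_n>0$.

Each bus in $\mathcal N_g\subseteq\mathcal N$ has one separately owned generator. We write
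$$N=|\mathcal N_g|\ge3,\qquad K=(N-2)D.$$
Generator $n$ supplies $s_n\in[\underline s_n,\bar s_n]$, where $\underline s_n\ge0$. At all other buses we put $s_n=\underline s_n=\bar s_n=0$. A supply profile is $s=(s_n)_{n\in\mathcal N_g}$, and maxima and minima of its entries range over generators only.

**Assumption 1.** Each cost $c_n:[0,\infty)\to[0,\infty)$ is differentiable, convex and strictly increasing.

A profile is *balanced* if $\sum_n s_n=D$. The DC power flow equations and the flow limits are
$$s_n-d_n=\sum_{m\in\mathcal N(n)}B_{nm}(\theta_n-\theta_m),\qquad B_{nm}|\theta_n-\theta_m|\le f_{nm},\tag{1}$$
for all buses and all lines, respectively. A balanced profile determines the angles $\theta$ up to a constant, and the line flows are affine in $s$. Eliminating $\theta$ gives the shift-factor constraints of [1]. Let $\mathcal S$ be the polytope of balanced profiles that obey all capacity and flow limits.

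**Assumption 2.** Some profile in $\mathcal S$ is *strictly feasible*: no generator capacity limit and no flow limit is binding at it.

Both assumptions hold throughout. We do not need the further assumption of [1] that $\sum_{m\ne n}\bar s_m>D$ for every $n$, although all networks that we construct satisfy it.

### A. Benchmark: Social Optimum

The total cost is $C(s)=\sum_n c_n(s_n)$, which is positive on $\mathcal S$. A socially optimal profile $s^*$ minimizes $C$ over $\mathcal S$.

### B. Deregulated Markets and Supply Function Bidding

Supplier $n$ chooses $w_n\ge0$ and offers the quantity $D-w_n/p$ at price $p$. If $W=\sum_n w_n>0$, the clearing price, supplies and profits are
$$p(w)=\frac{W}{(N-1)D},\qquad s_n(w)=D-\frac{w_n}{p(w)},\qquad u_n(w)=p(w)s_n(w)-c_n(s_n(w)).\tag{2}$$
With $q(s)=D\mathbf 1-s$, the set of feasible bid profiles is
$$\mathcal W=\{p\,q(s):p>0,\ s\in\mathcal S\}.$$

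**Definition 1.** A profile $w\in\mathcal W$ is a *supply function equilibrium* (SFE) if no supplier gains from a unilateral change of bid that stays in $\mathcal W$. It is a *variational SFE* if
$$\sum_n\frac{\partial u_n(w)}{\partial w_n}(w_n'-w_n)\le0\qquad\text{for all }w'\in\mathcal W.\tag{3}$$

Condition (3) says that the suppliers' optimality conditions hold with common multipliers for the shared constraints.

## IV. Efficiency Loss at SFE

### A. Uniqueness of Equilibrium Supply Profile

The modified costs of [4] and [1] are
$$\hat c_n(t)=\Big(1+\frac tK\Big)c_n(t)-\frac1K\int_0^t c_n(z)\,dz,\qquad\text{so that}\qquad \hat c_n'(t)=\Big(1+\frac tK\Big)c_n'(t).$$
The next statement is Proposition 1 of [1], restricted to variational equilibria.

**Proposition 1.** A variational SFE exists, and every variational SFE is an SFE. All variational SFE have the same supply profile $s^{**}$, the unique minimizer of $\sum_n\hat c_n(s_n)$ over $\mathcal S$. Equivalently, $s^{**}$ is the unique $x\in\mathcal S$ such that
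$$\sum_n(K+x_n)\,c_n'(x_n)\,(y_n-x_n)\ge0\qquad\text{for all }y\in\mathcal S.\tag{4}$$

*Proof:* See Appendix A.

In [1], this characterization is worded for every SFE, but its proof gives all suppliers the same multipliers for the flow limits. That restriction cannot be removed.

**Proposition 2.** Suppose that some balanced profile obeys the capacity limits but violates a flow limit. Then for every $M$ there are costs and an SFE $w$ with $C(s(w))>M\,C(s^*)$. This remains true if a deviating supplier must respect only the flow limits and its own capacity limits.

*Proof:* See Appendix B.

### B. Analysis of Efficiency Loss

**Definition 2.** The price of anarchy is $\mathrm{PoA}=C(s^{**})/C(s^*)$.

This is the ratio that Theorem 1 of [1] bounds by
$$\Gamma_{\rm XBW}=1+\frac1K\max_{n\in\mathcal N_g}\min\Big\{\bar s_n,\ D-\sum_{m\ne n}\underline s_m,\ d_n+\sum_{m\in\mathcal N(n)}\hat f_{nm}\Big\}.\tag{5}$$
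To define $\hat f$, some of the lines at $n$ are grouped into disjoint pairs, and each pair is assigned a cycle containing both of its lines. An unpaired line has $\hat f_{nm}=f_{nm}$. A paired line has $\hat f_{nm}=\min\{f_{nm},B_{nm}\sum_e f_e/B_e\}$, where $e$ ranges over the other lines of its cycle.

#### 1) The Exact Worst Case

Define
$$\gamma(s)=\frac{K+\max_n s_n}{K+\min_n s_n},\qquad \Gamma=\max_{s\in\mathcal S}\gamma(s)=\max_{i\ne j}\,\max_{s\in\mathcal S}\frac{K+s_i}{K+s_j}.\tag{6}$$

**Theorem 1.** Fix any topology, admittances, flow limits, demands, generator locations and capacity limits that satisfy Assumption 2. For all costs that satisfy Assumption 1,
$$\mathrm{PoA}\le\gamma(s^{**})\le\Gamma.$$
Moreover, the supremum of the PoA over these costs equals $\Gamma$.

*Proof:* See Appendix C.

Hence no bound that depends only on the physical data can improve on $\Gamma$, even for a single network. The first inequality also gives a guarantee that can be computed from the observed dispatch alone.

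The formula has a simple interpretation. Supplier $n$ behaves as if its marginal cost were multiplied by $1+s_n/K$. Since demand is inelastic, a common multiplier does not distort the dispatch, and the worst loss is the largest possible ratio of two multipliers.

To compute $\Gamma$, write $\mathcal S=\{s:As\le b\}$. The substitution $t=1/(K+s_j)$, $z=ts$ of Charnes and Cooper [14] turns each of the $N(N-1)$ inner problems in (6) into the linear program
$$\max\{Kt+z_i:\ Kt+z_j=1,\ Az\le tb,\ t\ge0\}.$$

#### 2) Preliminaries on Graph Theory

We next relate $\Gamma$ to the topology.

**Definition 3 (Angle distance and exchange limit).** Give each line $e$ the length $f_e/B_e$, and let $\rho(n,m)$ be the length of a shortest path between buses $n$ and $m$. The *exchange limit* of bus $n$ is
$$F_n=\sum_{m\in\mathcal N(n)}B_{nm}\,\rho(n,m).$$

Summing angle differences along paths shows that $\theta$ obeys all flow limits if and only if
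$$|\theta_n-\theta_m|\le\rho(n,m)\qquad\text{for all }n,m\in\mathcal N.\tag{7}$$
In particular, $|s_n-d_n|\le F_n$ on $\mathcal S$.

#### 3) Analytical Upper Bound

For each generator, put
$$\alpha_n=\max\{\underline s_n,\,d_n-F_n\},\qquad\beta_n=\min\{\bar s_n,\,d_n+F_n\},$$
$$L_n=\max\Big\{\alpha_n,\ D-\sum_{m\in\mathcal N_g\setminus\{n\}}\beta_m\Big\},\qquad U_n=\min\Big\{\beta_n,\ D-\sum_{m\in\mathcal N_g\setminus\{n\}}\alpha_m\Big\}.$$

**Theorem 2.** For every choice of pairs and cycles in (5),
$$\mathrm{PoA}\le\Gamma\le\bar\Gamma:=1+\max_{i\ne j}\frac{U_i-L_j}{K+L_j}\le1+\frac{\max_nU_n}{K}\le\Gamma_{\rm XBW}.\tag{8}$$

*Proof:* See Appendix D.

Section V shows that the ratio $(\Gamma_{\rm XBW}-1)/(\bar\Gamma-1)$ is unbounded already on four buses.

#### 4) Tightness

On a radial network, that is, a tree, define for adjacent buses $n,m$, recursively from the leaves,
$$P^+_{nm}=\min\Big\{f_{nm},\ d_m-\underline s_m+\sum_{k\in\mathcal N(m)\setminus\{n\}}P^+_{mk}\Big\},$$
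$$P^-_{nm}=\max\Big\{-f_{nm},\ d_m-\bar s_m+\sum_{k\in\mathcal N(m)\setminus\{n\}}P^-_{mk}\Big\}.$$

**Theorem 3.**

(a) Take any connected graph on at least three buses, with any admittances and flow limits, and place a generator at every bus. There are demands and capacity limits for which
$$\Gamma=\bar\Gamma=1+\frac{\max_n(d_n+F_n)}{K}<1+\frac1{N-2}.$$
If every line is a shortest path between its ends, this value also equals $\Gamma_{\rm XBW}$.

(b) Suppose that every bus has a generator with $[d_n-F_n,\,d_n+F_n]\subseteq[\underline s_n,\bar s_n]$. Then $L_n=d_n-F_n$ and $U_n=d_n+F_n$. Furthermore, $\Gamma=\bar\Gamma$ if and only if some pair $(i,j)$ attaining the maximum in the definition of $\bar\Gamma$ satisfies
$$\rho(i,m)+\rho(j,k)\le\rho(i,j)+\rho(m,k)\qquad\text{for all }m\in\mathcal N(i),\ k\in\mathcal N(j).\tag{9}$$

(c) On every radial network,
$$\Gamma=\max_{i,j\in\mathcal N_g,\ i\ne j}\ \frac{K+\min\{\bar s_i,\ d_i+\sum_{m\in\mathcal N(i)}P^+_{im}\}}{K+\max\{\underline s_j,\ d_j+\sum_{m\in\mathcal N(j)}P^-_{jm}\}}.$$

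*Proof:* See Appendix E.

Taking all line lengths equal in (a) shows that the tightness theorem of [1] extends from weakly-cyclic graphs to all connected graphs.

#### 5) Polynomial and Other Regular Costs

The costs used in the lower bound of Theorem 1 are almost flat up to a threshold and then rise linearly. Generation costs are often modeled as linear or quadratic instead. Such costs admit a stronger guarantee.

**Definition 4 (Regular cost).** A cost $c$ is *regular* if the elasticity $t\,c'(t)/(c(t)-c(0))$ of its variable part is nondecreasing in $t>0$.

Equivalently, $t\mapsto\ln(c(e^t)-c(0))$ is convex. Since log-sum-exp functions are convex, every nonconstant cost $b_0+\sum_k b_kt^{r_k}$ with nonnegative coefficients and exponents $r_k\ge1$ is regular.

**Theorem 4.**

(a) Suppose that all costs are regular. Let $0\le L\le U\le D$ be such that $L\le s_n\le U$ for all $s\in\mathcal S$ and $n\in\mathcal N_g$. Then
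$$\mathrm{PoA}\le\Lambda:=1+\frac{(\sqrt U-\sqrt L)^2}{4(K+\sqrt{LU})}.\tag{10}$$
In particular, the choice $L=\min_nL_n$ and $U=\max_nU_n$ gives
$$\mathrm{PoA}-1\le\tfrac14(\Gamma_{\rm XBW}-1).$$

(b) Let $N\ge3$, $0\le L<U$, and $U+(N-1)L\le D<(N-\frac32)U$. For every $\varepsilon>0$, there is a ring of $N$ generator buses with total demand $D$, capacity limits $[L,U]$ and linear costs such that $\mathrm{PoA}>\Lambda-\varepsilon$.

*Proof:* See Appendix F.

Taking $L=0$ and $U=D$ shows that the worst PoA for regular costs, over all networks with $N$ generators, is exactly
$$1+\frac1{4(N-2)}.$$
Since $\Gamma_{\rm XBW}\le1+1/(N-2)$, the factor $1/4$ in (a) is optimal. Unlike Theorem 1, Theorem 4 does not assert exactness for each fixed network.

## V. Numerical Example

Consider four buses, each with unit demand and a generator with capacity limits $[0,4]$, so that $K=8$. Lines $13$, $23$ and $34$ have flow limit $f\le1/5$, and lines $12$ and $14$ have flow limit $4$. All admittances equal $1$.

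At bus 1, either one of the lines $12$ and $14$ is unpaired, or these two lines are paired with each other. In both cases some $\hat f_{1m}$ equals $4$. Therefore $\Gamma_{\rm XBW}=1.5$ for every $f$ and every choice of cycles.

The exchange limits are $F_1=5f$ and $F_2=F_3=F_4=3f$. The angles $(-f,f,0,f)$ give the feasible profile $(1-5f,\,1+3f,\,1-f,\,1+3f)$. Hence
$$\Gamma=\bar\Gamma=\frac{9+3f}{9-5f}.$$
Table I evaluates these formulas, with $[L,U]=[1-5f,1+5f]$ in the last column. The third column is the intermediate bound in the proof of [1], with the largest feasible supply computed exactly.

**Table I. Bounds for the four-bus network**

| $f$ | $\Gamma_{\rm XBW}$ | $1+\max_{\mathcal S}\max_n s_n/K$ | Exact worst case $\Gamma$ | Bound $\Lambda$ for regular costs |
|---|---|---|---|---|
| 0.20 | 1.5 | 1.2500 | 1.2000 | 1.0625 |
| 0.10 | 1.5 | 1.1875 | 1.0941 | 1.0076 |
| 0.05 | 1.5 | 1.1563 | 1.0457 | 1.0018 |
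| 0.01 | 1.5 | 1.1313 | 1.0089 | 1.0001 |

As $f\to0$, the worst-case loss vanishes, while both earlier bounds stay away from $1$.

## VI. Conclusion

At the variational equilibrium, the worst efficiency loss on a network is determined by the largest and smallest supplies that can occur in the same feasible dispatch. This gives the exact guarantee for convex costs and a stronger topological bound. Regular costs reduce the earlier loss bound by a factor of at least four. The exact worst case for regular costs on a fixed network remains open.

## Appendix A: Proof of Proposition 1

Every $w\in\mathcal W$ has at least $N-1\ge2$ positive entries, because at most one generator supplies $D$. By (2),
$$u_n=\frac W{N-1}-w_n-c_n(s_n(w)),\qquad s_n(w)=D-(N-1)D\,\frac{w_n}W.$$
The function $s_n(w)$ is convex in $w_n$, and $c_n$ is convex and increasing. Thus $u_n$ is concave in $w_n$ on the interval where $s_n(w)\ge0$. Applying (3) to unilateral deviations now shows that a variational SFE is an SFE.

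Write $w=p\,q(x)$ and $g_n=\hat c_n'(x_n)$. We have $\partial s_n/\partial w_n=-(K+x_n)/W$ and $(N-2)/(N-1)=Kp/W$. Therefore
$$\frac{\partial u_n}{\partial w_n}=\frac KW(g_n-p).\tag{11}$$
Since $\mathcal W$ is closed under positive scaling, (3) is equivalent to the two conditions
$$(g-p\mathbf 1)\cdot q(x)=0,\qquad(g-p\mathbf 1)\cdot q(y)\le0\quad\text{for all }y\in\mathcal S.$$
The first says that $p=g\cdot q(x)/((N-1)D)$. Given the first, the second says that $g\cdot(y-x)\ge0$, which is (4).

Each $\hat c_n'$ is strictly increasing. Hence (4) has exactly one solution $x$, the minimizer of the strictly convex function $\sum_n\hat c_n$ on $\mathcal S$.

For existence, it remains to check that $g\cdot q(x)>0$ at this solution. All terms of this sum are nonnegative. If some $x_n$ lies in $(0,D)$, its term is positive. Otherwise $x_i=D$ for one generator $i$, and all other supplies vanish. Then (4) at a strictly feasible $y$ gives $\sum_{n\ne i}g_ny_n\ge g_i(D-y_i)>0$. So $g_n>0$ for some $n\ne i$, and that term is positive. ∎

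## Appendix B: Proof of Proposition 2

### A. Preparation

The following construction is also used for Theorem 1. We write $t^+=\max\{t,0\}$, and $e_n$ denotes the $n$th unit vector.

**Lemma 1.** Let $x,y\in\mathcal S$ be distinct, and let $g$ be a positive vector. There are costs satisfying Assumption 1, with $\hat c_n'(x_n)=g_n$ for all $n$, for which $C(x)/C(y)$ is arbitrarily close to
$$\frac{\sum_n g_n(x_n-y_n)^+/(K+x_n)}{\sum_n g_n(y_n-x_n)^+/(K+x_n)}.\tag{12}$$

*Proof:* For $0<\delta<1$, let $\phi_\delta$ equal $\delta$ on $(-\infty,-\delta]$, equal $1$ on $[0,\infty)$, and interpolate linearly in between. Set
$$c_n(t)=\frac{Kg_n}{K+x_n}\int_0^t\phi_\delta\big(z-\min\{x_n,y_n\}\big)\,dz.$$
The derivative is positive, continuous and nondecreasing, so Assumption 1 holds. Also $\hat c_n'(x_n)=g_n$. As $\delta\to0$, the integral tends to $(t-\min\{x_n,y_n\})^+$. The denominator of (12) is positive because $x$ and $y$ are distinct and have equal sums. Hence $C(x)/C(y)$ tends to (12). ∎

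### B. Inefficient Equilibria

By Assumption 2, $\mathcal S$ has full dimension in the hyperplane of balanced profiles. By hypothesis, the capacity limits alone do not describe it. So $\mathcal S$ has a facet that is defined by a flow limit and by no capacity limit. Choose $x$ in the relative interior of this facet. No capacity limit binds at $x$, and therefore $0<x_n<D$ for all $n$.

On balanced profiles, $\mathbf 1\cdot q(s)=(N-1)D$. The flow limit can thus be written homogeneously as $h\cdot q(s)\le0$, with $h\ne0$. Since $h\cdot q(x)=0$ and $q(x)$ is positive, $h$ has entries of both signs. Near $x$, this one inequality describes $\mathcal S$ within the hyperplane. Consequently, $x+\eta z\in\mathcal S$ for small $\eta>0$ whenever $\mathbf 1\cdot z=0$ and $h\cdot z\ge0$.

Let $w=q(x)$, for which the price is $1$. Any deviation of supplier $n$ that respects the flow limit satisfies $h_n(w_n'-w_n)\le0$. By (11) and concavity, $w$ is an SFE provided that, for each $n$, the number $g_n-1$ is zero or has the same sign as $h_n$. This argument does not use the other suppliers' capacity limits.

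Fix $j$ with $h_j>0$, and let $R>1$. There are two cases.

- Suppose that $h_a\ne h_b$ for some $a,b\ne j$. Set $z_j=-1$, solve $z_a+z_b=1$ and $h_az_a+h_bz_b=h_j$, and let the other entries of $z$ vanish. Take $g_j=R$ and $g_n=1$ for $n\ne j$.
- Otherwise all $h_n$ with $n\ne j$ are equal, and hence negative. Choose distinct $a,b\ne j$ and set $z=e_a-e_b$. Take $g_a=1/R$ and $g_n=1$ for $n\ne a$.

In both cases the sign condition holds, and $y=x+\eta z$ is feasible for some $\eta>0$ independent of $R$. The ratio (12) tends to infinity with $R$. Lemma 1 and $C(s^*)\le C(y)$ complete the proof. ∎

## Appendix C: Proof of Theorem 1

### A. Upper Bound

Let $x=s^{**}$ and $y=s^*$. Put $I=\{n:y_n>x_n\}$ and $J=\{n:y_n<x_n\}$, and define
$$E_I=\sum_{n\in I}\big[c_n(y_n)-c_n(x_n)\big],\qquad E_J=\sum_{n\in J}\big[c_n(x_n)-c_n(y_n)\big].$$
Using convexity, then (4), and then convexity again, we obtain
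$$\begin{aligned}
(K+\min_nx_n)\,E_J&\le\sum_{n\in J}(K+x_n)c_n'(x_n)(x_n-y_n)\\
&\le\sum_{n\in I}(K+x_n)c_n'(x_n)(y_n-x_n)\\
&\le(K+\max_nx_n)\,E_I.
\end{aligned}$$
Thus $E_J\le\gamma(x)E_I$. Costs are nonnegative, so $E_I\le C(y)$. It follows that
$$C(x)-C(y)=E_J-E_I\le(\gamma(x)-1)E_I\le(\gamma(x)-1)C(y).$$

### B. Lower Bound

Let $x$ be strictly feasible, and choose distinct generators $i,j$ with $x_i=\max_nx_n$ and $x_j=\min_nx_n$. For small $\eta>0$, the profile $y=x+\eta(e_i-e_j)$ is feasible.

Apply Lemma 1 with $g=\mathbf 1$. For the resulting costs, $(K+x_n)c_n'(x_n)=K$ for every $n$. Hence (4) holds with equality on all of $\mathcal S$, and $s^{**}=x$. The ratio (12) equals $(K+x_i)/(K+x_j)=\gamma(x)$. Since $\mathrm{PoA}\ge C(x)/C(y)$, the supremum of the PoA is at least $\gamma(x)$.

By Assumption 2 and convexity, strictly feasible profiles are dense in $\mathcal S$. Since $\gamma$ is continuous, the supremum is at least $\Gamma$. ∎

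## Appendix D: Proof of Theorem 2

By (1) and (7), every $s\in\mathcal S$ satisfies $\alpha_n\le s_n\le\beta_n$. Balance then gives $L_n\le s_n\le U_n$. Together with Theorem 1 and (6), this proves $\mathrm{PoA}\le\Gamma\le\bar\Gamma$. The next inequality in (8) follows from $L_j\ge0$.

Line $nm$ is a path between $n$ and $m$, and so is the remainder of any cycle containing that line. Hence $B_{nm}\rho(n,m)\le\hat f_{nm}$ for every choice of pairs and cycles. Also $\alpha_m\ge\underline s_m$. Therefore $U_n$ is at most each of the three terms in the minimum in (5). ∎

## Appendix E: Proof of Theorem 3

### A. Arbitrary Topologies

Fix a bus $i$. The angles $\theta_n=-\rho(i,n)$ satisfy (7). Their injections $z_n=\sum_{m\in\mathcal N(n)}B_{nm}(\theta_n-\theta_m)$ satisfy $z_i=F_i>0$, $|z_n|\le F_n$ and $\sum_nz_n=0$. Choose $j$ with $z_j<0$, and put $\bar F=\max_nF_n$. Set
$$d_i=3\bar F,\qquad d_j=-z_j,\qquad d_n=2\bar F\quad(n\ne i,j),$$
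and give every generator the capacity limits $[0,D]$. The profile $s=d$ is strictly feasible.

The profile $x=d+z$ is balanced and obeys the flow limits. It has $x_j=0$ and all other entries positive. So $x\in\mathcal S$, and $x_i<D$ because there is a third bus. Moreover,
$$x_i=d_i+F_i=\max_n(d_n+F_n)\ge\max_nU_n.$$
Thus $\Gamma\ge1+x_i/K\ge\bar\Gamma$, and Theorem 2 gives equality. If every line is a shortest path, then $f_{nm}=B_{nm}\rho(n,m)\le\hat f_{nm}\le f_{nm}$, so (5) has the same value. This proves (a).

### B. Nonbinding Capacity Limits

Under the hypothesis of (b), every $\theta$ satisfying (7) produces a profile in $\mathcal S$. The angles $\mp\rho(n,\cdot)$ give $s_n=d_n\pm F_n$. Hence $U_n=d_n+F_n$ and $L_n=d_n-F_n$.

By (6), $\Gamma=\bar\Gamma$ if and only if, for some maximizing pair $(i,j)$, a feasible profile has both $s_i=U_i$ and $s_j=L_j$. In terms of angles satisfying (7), this means that
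$$\theta_i-\theta_m=\rho(i,m)\quad(m\in\mathcal N(i)),\qquad\theta_k-\theta_j=\rho(j,k)\quad(k\in\mathcal N(j)).$$
If such angles exist, then
$$\rho(i,m)+\rho(j,k)=(\theta_i-\theta_j)+(\theta_k-\theta_m)\le\rho(i,j)+\rho(m,k),$$
which is (9).

Conversely, assume (9). Following McShane's extension formula [15], define
$$\theta_n=\max_{k\in\mathcal N(j)\cup\{i\}}\{\rho(j,k)-\rho(k,n)\}.$$
This is a maximum of functions satisfying (7), so it satisfies (7). We have $\theta_j=0$. The triangle inequality gives $\theta_n\le\rho(j,n)$, with equality on $\mathcal N(j)\cup\{i\}$. For $m\in\mathcal N(i)$, condition (9) says that $k=i$ attains the maximum defining $\theta_m$. Hence $\theta_m=\theta_i-\rho(i,m)$, and all the required equalities hold. This proves (b).

### C. Radial Networks

On a tree, any line flows are induced by angles, so only conservation and the limits matter. We claim that $[P^-_{nm},P^+_{nm}]$ is the set of flows from $n$ to $m$ that are compatible with the limit on line $nm$ and with all constraints on the side of $m$. By induction from the leaves, this set is
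$$[-f_{nm},f_{nm}]\cap\Big(d_m-[\underline s_m,\bar s_m]+\sum_{k\in\mathcal N(m)\setminus\{n\}}[P^-_{mk},P^+_{mk}]\Big).$$
It is nonempty because $\mathcal S$ is nonempty, so its endpoints are $P^-_{nm}$ and $P^+_{nm}$.

The range of $s_n$ over $\mathcal S$ is therefore $[\underline s_n,\bar s_n]\cap\big(d_n+\sum_{m\in\mathcal N(n)}[P^-_{nm},P^+_{nm}]\big)$. Hence the numerator in (c) is $K+\max_{\mathcal S}s_i$, and the denominator is $K+\min_{\mathcal S}s_j$.

It remains to attain both extremes at one profile. We use the exchange argument behind the greedy algorithm for polymatroids [16]. Among the profiles that maximize $s_i$, choose $s$ with the smallest $s_j$. Suppose that some $s'\in\mathcal S$ has $s_j'<s_j$.

Subtract the line flows of $s$ from those of $s'$. The difference has net outflow $s_n'-s_n$ at each bus $n$. Starting from $j$, walk backward along lines on which the difference flows into the current bus. Conservation allows the walk to continue as long as the current bus has $s_n'\le s_n$. There are no cycles, so the walk reaches a bus $k$ with $s_k'>s_k$. This bus has a generator, and $k\ne i$ because $s_i$ is maximal.

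For small $\eta>0$, the profile $s+\eta(e_k-e_j)$ moves each affected supply and flow toward its value under $s'$. It is therefore feasible. It has the same $s_i$ and a smaller $s_j$, which is a contradiction. This proves (c). ∎

## Appendix F: Proof of Theorem 4

### A. Preparation

Put $G=\sqrt{LU}$ and $\mu=1/(K+G)$. Then $(K+G)\Lambda=K+G/2+(L+U)/4$. Expanding both sides verifies, for all real $y$ and $z$, the identity
$$(K+G)(\Lambda y-z)-(K+z)(y-z)=\Big(z-\frac{G+y}2\Big)^2+\frac{(U-y)(y-L)}4.\tag{13}$$
This identity proves the next lemma for linear costs. The proof of the lemma shows that no regular cost is worse, using $U\le D\le K$.

**Lemma 2.** Let $c$ be regular and $v=c-c(0)$. For all $x\ge0$ and $y\in[L,U]$,
$$v(x)+\mu(K+x)\,v'(x)\,(y-x)\le\Lambda\,v(y).\tag{14}$$

*Proof:* Suppose first that $x\ge\max\{y,G\}$. Then $\mu(K+x)\ge1$ and $y-x\le0$. The left side is at most $v(x)+v'(x)(y-x)\le v(y)$, and (14) follows. This case covers $y=0$, since then $G=0$.

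Now let $y>0$ and $x<\max\{y,G\}$. A differentiable convex function has a continuous derivative, so we may assume that $x>0$. Put
$$\sigma=\frac{xv'(x)}{v(x)},\qquad\ell=\ln\frac yx,\qquad\ell_0=\frac12\ln\frac yK\le0.$$
Convexity and $v(0)=0$ give $\sigma\ge1$. From $L\le y\le U\le K$ we get $\max\{y,G\}\le\sqrt{Ky}$, and hence $\ell>\ell_0$.

The convex function $t\mapsto\ln v(e^t)$ has slope $\sigma$ at $\ln x$, so $v(y)\ge v(x)e^{\sigma\ell}$. Define
$$\psi(t)=(K+ye^{-t})(e^t-1).$$
After dividing (14) by $v(x)$, it suffices to prove that
$$1+\mu\sigma\psi(\ell)\le\Lambda e^{\sigma\ell}.\tag{15}$$

We use two properties of $\psi$. First, the right side of (13) is nonnegative. Substituting $z=ye^{-t}$ and dividing by $(K+G)z$ gives
$$1+\mu\psi(t)\le\Lambda e^t\qquad\text{for all real }t.\tag{16}$$
Second, $\psi(0)=0$, and $\psi''(t)=Ke^t-ye^{-t}\ge0$ on $[\ell_0,\infty)$. Therefore
$$\kappa\psi(\ell)\le\psi(\kappa\ell)\qquad\text{whenever }\kappa\ge1\text{ and }\kappa\ell\ge\ell_0.\tag{17}$$
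If $\sigma\ell\ge\ell_0$, then (17) and (16) give (15).

Otherwise $\ell_0<\ell<0$, and $\kappa_0=\ell_0/\ell$ lies in $(1,\sigma)$. The function $H(\kappa)=1+\mu\kappa\psi(\ell)-e^{\kappa\ell}$ is concave and has $H(0)=0$. By (17) and $\sqrt{Ky}\ge G$,
$$H(\kappa_0)\le1+\mu\psi(\ell_0)-e^{\ell_0}=(1-e^{\ell_0})\Big(1-\frac{K+\sqrt{Ky}}{K+G}\Big)\le0.$$
Concavity gives $H(\sigma)\le0$. Since $\Lambda\ge1$, this proves (15). ∎

### B. Upper Bound

Apply Lemma 2 to each $v_n=c_n-c_n(0)$ with $x=s_n^{**}$ and $y=s_n^*$, and sum over $n$. By (4), the derivative terms have a nonnegative sum. Hence
$$\sum_nv_n(s_n^{**})\le\Lambda\sum_nv_n(s_n^*).$$
Adding the nonnegative constants $c_n(0)$ gives (10). Finally, $\Lambda-1\le U/(4K)$, so the comparison with $\Gamma_{\rm XBW}$ follows from Theorem 2. This proves (a).

### C. Tightness of the Upper Bound

*Step 1: Two supply profiles.* For small $\eta>0$, set
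$$y_1=L,\qquad y_2=U,\qquad y_n=\frac{D-L-U}{N-2}\quad(n\ge3),$$
$$x_1=\frac{G+L}2+\eta,\qquad x_2=\frac{G+U}2,\qquad x_n=\frac{D-x_1-x_2}{N-2}\quad(n\ge3).$$
Both profiles are balanced. Since $L\le G<(L+U)/2$, for small $\eta$ we have $x_1,x_2\in(L,U)$ and $U/2<x_1+x_2<L+U$. The hypotheses on $D$ then give $L\le y_n<x_n<U$ for $n\ge3$.

*Step 2: Weights.* Set $g_1=1$, $g_n=(N+1-n)\eta^2$ for $n\ge3$, and
$$g_2=\frac{x_1-L+\sum_{n\ge3}g_n(x_n-y_n)}{U-x_2}.$$
Then $g\cdot y=g\cdot x$ and $g_2\ge\eta/U$. As $\eta\to0$, the weight $g_2$ tends to $(G-L)/(U-G)=\sqrt{L/U}<1$. Hence $g_1>g_2>\dots>g_N>0$ for small $\eta$.

*Step 3: The ring.* Connect buses $1,\dots,N$ in a ring, and place all demand at bus 1. Choose $B_{n,n+1}=1/(g_n-g_{n+1})$ for $n<N$, and $B_{N1}=1$. For any balanced $s$, multiply the equations in (1) by $g_n$ and sum. This gives
$$g\cdot s-D=\sum_{nm\in\mathcal E}B_{nm}(g_n-g_m)(\theta_n-\theta_m)=(2-g_N)(\theta_1-\theta_N).$$
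The flow from bus $N$ to bus 1 is therefore $(D-g\cdot s)/(2-g_N)$, which is nonnegative for $s\ge0$.

Set $f_{N1}=(D-g\cdot x)/(2-g_N)>0$. Make the other flow limits so large that no balanced profile in $[L,U]^N$ reaches them. Then
$$\mathcal S=\{s\in[L,U]^N:\ \mathbf 1\cdot s=D,\ g\cdot s\ge g\cdot x\}.$$
This set contains $x$ and $y$. The profile $x+t(e_1-e_2)$ is strictly feasible for small $t>0$.

*Step 4: Costs.* Let $c_n(t)=a_nt$ with $a_n=g_n/(K+x_n)$. Condition (4) reads $g\cdot(s-x)\ge0$ on $\mathcal S$, so $s^{**}=x$.

Multiply (13) at $(y,z)=(y_n,x_n)$ by $a_n$ and sum over $n$. Since $g\cdot(y-x)=0$, we get
$$(K+G)\big(\Lambda C(y)-C(x)\big)=\sum_na_n\Big[\Big(x_n-\frac{G+y_n}2\Big)^2+\frac{(U-y_n)(y_n-L)}4\Big].$$
The term for $n=1$ is $a_1\eta^2$, and the term for $n=2$ is zero. The remaining terms are $O(\eta^2)$, because $a_n=O(\eta^2)$ for $n\ge3$. On the other hand, $C(y)\ge a_2U\ge\eta/(K+U)$. Consequently,
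$$\mathrm{PoA}\ge\frac{C(x)}{C(y)}\ge\Lambda-O(\eta).$$
Letting $\eta\to0$ proves (b). ∎

## References

[1] Y. Xiao, C. Bandi, and E. Wei, "Supply function equilibrium in networked electricity markets," arXiv:2308.11420, 2023.

[2] S. Borenstein, J. Bushnell, and S. Stoft, "The competitive effects of transmission capacity in a deregulated electricity industry," *RAND J. Econ.*, 2000.

[3] P. D. Klemperer and M. A. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, 1989.

[4] R. Johari and J. N. Tsitsiklis, "Parameterized supply function bidding: Equilibrium and efficiency," *Oper. Res.*, 2011.

[5] Y. Xu, N. Li, and S. H. Low, "Demand response with capacity constrained supply function bidding," *IEEE Trans. Power Syst.*, 2016.

[6] Y. Xiao, C. Bandi, and E. Wei, "Efficiency of supply function equilibrium in networked markets," in *Proc. Allerton Conf.*, 2015.

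[7] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," arXiv:1709.09302.

[8] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[9] A. A. Kulkarni, "The efficiency of generalized Nash and variational equilibria," arXiv:1908.00702, 2019.

[10] C. Edmond, V. Midrigan, and D. Y. Xu, "How costly are markups?" *J. Polit. Econ.*, 2023.

[11] S. Binato, M. V. F. Pereira, and S. Granville, "A new Benders decomposition approach to solve power transmission network design problems," *IEEE Trans. Power Syst.*, 2001.

[12] J. K. Skolfield, L. M. Escobar, and A. R. Escobedo, "Derivation and generation of path-based valid inequalities for transmission expansion planning," arXiv:1904.05965.

[13] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *J. Econ. Theory*, 2015.

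[14] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, 1962.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.
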